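# On Logistic Approximation and Sharp Reconstruction in the Mallows Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mallows model perturbs a hidden permutation as a whole, whereas a random utility model sorts independent noisy scores. We show that the first model is close to an instance of the second with logistic noise. For every parameter $\beta$ and every set of $s$ out of $n$ elements, the orders induced on the set are at Rényi divergence $O(\min(\beta s,\beta^2s^2))$, for a fixed order above one. For complete rankings with $n\ge 8$ and $\beta$ below an absolute constant, no model with independent scores does better by more than a constant factor.

We use this to solve approximate reconstruction from independent samples with known, unequal parameters $\beta_1,\dots,\beta_m$. The least maximum displacement achievable with high probability is $(1+o(1))k^\star$, where $\prod_u \sinh(\beta_uk^\star)/(\beta_uk^\star)=n$, provided $k^\star\to\infty$ and $k^\star\le n/2$. When $1/n\ll\|\vec\beta\|_2\ll1$, the optimal average displacement is asymptotically the risk of a one-dimensional location problem.

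**Keywords and phrases** Mallows model, Random utility model, Rank aggregation, Sharp thresholds

## 1 Introduction

There are two classical ways to model a noisy ranking. Following Thurstone [19], one gives each element an independent random score and sorts the scores. Following Mallows [15], one gives each permutation a probability that decays exponentially, at a rate $\beta$, in its Kendall tau distance from a hidden permutation. In the first model one can reason about the elements separately. In the second, each element interacts with roughly $1/\beta$ others, and this dependence is the main obstacle to a precise analysis when $\beta$ is small.

Chierichetti, Dasgupta, Kumar, and Lattanzi [7] asked how well the hidden permutation can be recovered when each of $m$ users reports one Mallows sample with a personal parameter $\beta_u$. For approximate reconstruction, their upper and lower bounds are a factor $\sqrt{(\log n)/\beta}$ apart even when all parameters equal $\beta$. They also computed the probability that two elements at distance $k$ are swapped. As $\beta\to0$ with $\beta k=\tau$ fixed, it tends to $(\tau+e^{-\tau}-1)/(e^\tau+e^{-\tau}-2)$. This is exactly the probability that the difference of two independent logistic variables exceeds $\tau$.

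In this paper we determine how far this coincidence extends. We turn a Mallows sample into real scores, using its parameter but not the hidden permutation. On any set of $s$ elements, the scores are within divergence $O(\min(\beta s,\beta^2s^2))$ of the hidden positions plus independent logistic noise of scale $1/\beta$ (Theorem 7). Thus any $o(1/\beta)$ elements, wherever they lie, asymptotically follow a random utility model in total variation. For complete rankings, $n\ge8$, and small $\beta$, the bound is optimal up to a constant among all models with independent scores (Theorem 8). For a crowd with small parameters and complete rankings, the Mallows and logistic models are indistinguishable, contiguous, or singular according as $n\|\vec\beta\|_2$ tends to zero, stays bounded, or diverges (Corollary 9).

We then return to reconstruction with known parameters. Define $k^\star$ by
$$\sum_{u=1}^m\ln\frac{\sinh(\beta_uk^\star)}{\beta_uk^\star}=\ln n. \tag{1}$$
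For arbitrary parameters with $k^\star\to\infty$ and $k^\star\le n/2$, a nearly linear time algorithm places every element within $(1+\epsilon)k^\star$ of its hidden position with high probability, while every algorithm fails with high probability at $(1-\epsilon)k^\star$ (Theorems 11 and 12). For $1/n\ll\|\vec\beta\|_2\ll1$ we also find the optimal average displacement, including its leading constant (Theorem 13). This closes the gap of [7] in that range. We do not treat reconstruction with unknown parameters or with bounded $k^\star$.

Most earlier work on reconstruction concerns a common, fixed parameter. Exact recovery then takes $\Theta(\log n)$ samples [5, 6]. For fixed $m$, Braverman and Mossel [3] obtain maximum displacement $O((\log n)/(\beta m))$ by averaging positions. Mao and Wu [16] study mixtures as $\beta\to0$ with $n$ fixed. The one-dimensional estimators that we apply to the scores are due to Huber [12] and Pitman [17].

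The logistic law has appeared before in limit theorems for the model. Starr [18] found the limiting density when $\beta n$ converges, and Jasińska and Ráth [13] obtain a logistic profile from such limits. Closest to our work, Bufetov and Chen [4, Proposition 6.1] show that in an infinite Mallows model, a fixed number of consecutive elements have independent logistic displacements in the limit $\beta\to0$. Our bound is non-asymptotic and covers arbitrary sets of any size. It is analogous to quantitative propagation of chaos for exchangeable mean-field systems [1], where a quadratic rate was discovered by Lacker [14]. Here the elements are not exchangeable and $\beta n$ may be unbounded. Our starting point is a continuous-time version of the standard sequential construction of the model [11].

## 2 Preliminaries

We write $\pi(i)$ for the position of element $i$ in $\pi\in S_n$, and $\kappa$ for the Kendall tau distance. The Mallows model $\mathcal M(\sigma,\beta)$ gives $\pi$ probability proportional to $e^{-\beta\kappa(\pi,\sigma)}$. The letter $\xi$ denotes independent standard logistic variables, with density $\varphi(y)=1/(4\cosh^2(y/2))$. The *logistic model* $\mathcal L(\sigma,\beta)$ sorts the scores $\sigma(i)+\xi_i/\beta$ in increasing order.

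In the reconstruction problem we are given $\beta_1,\dots,\beta_m>0$ and independent samples $\pi_u\sim\mathcal M(\sigma,\beta_u)$. Limits are taken as $n\to\infty$, and $m$ and the parameters may depend on $n$. Algorithms use real arithmetic. We write $[\cdot]$ for an indicator, $c,C$ for positive constants, and
$$b=\|\vec\beta\|_2,\qquad \omega(x)=\min(x,x^2),\qquad g(x)=e^x-1-x.$$

We use two standard facts about $\pi\sim\mathcal M(\mathrm{id},\beta)$; see [2, 11].

- **(F1)** The variables $d_a=|\{j>a:\pi(j)<\pi(a)\}|$ are independent, with $\Pr[d_a=t]\propto e^{-\beta t}$ on their ranges. The same holds for the variables $d'_a=|\{j<a:\pi(j)>\pi(a)\}|$. Also, $\pi(a)-a=d_a-d'_a$.
- **(F2)** The orders induced on disjoint intervals of elements are independent Mallows permutations with parameter $\beta$.

The Rényi divergence is $D_\alpha(P\|R)=\frac1{\alpha-1}\ln\int (dP)^\alpha (dR)^{1-\alpha}$, and $D_1$ is the Kullback–Leibler divergence. It is nondecreasing in $\alpha$, additive over products, and does not increase under processing [9]. By Hölder's inequality, for $\alpha>1$ and any event $\mathcal E$,
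$$P(\mathcal E)\le\big(e^{D_\alpha(P\|R)}R(\mathcal E)\big)^{1-1/\alpha}. \tag{2}$$

We also need a bound on cumulants. In a *dependency graph* for a family of random variables, disjoint subfamilies with no edge between them are independent.

▶ **Theorem 1** ([10, Chapter 9]). *Suppose $N$ random variables, each bounded by $B$ in absolute value, have a dependency graph of maximum degree less than $\Delta$. Then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}N\Delta^{r-1}B^r$ in absolute value.*

## 3 Logistic Scores

In this section we convert one sample $\pi\sim\mathcal M(\sigma,\beta)$ into scores. Until Lemma 6 we assume $\beta\le1$. Draw independent standard exponentials $E_1,\dots,E_n$ and define the *race scores* $z_i$ by
$$T_i=\sum_{N=\pi(i)}^n\frac{e^\beta-1}{e^{\beta N}-1}\,E_N,\qquad z_i=1-\frac1\beta\ln\big(e^{T_i}-1\big). \tag{3}$$
Sorting the scores returns $\pi$. For a nonempty set $S$ of elements, let $P_S$ be the law of $(z_i)_{i\in S}$, and let $R_S$ be the law of $(\sigma(i)+\xi_i/\beta)_{i\in S}$.

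For the analysis, rename the elements $0,\dots,n-1$ so that $a$ has hidden position $a+1$. Consider the following *race*. All elements start alive. Let $K_a(s)$ be the number of elements smaller than $a$ that are alive at time $s$. While alive, element $a$ dies at rate $e^{\beta K_a(s)}$. We call $K_a$ its *level*.

▶ **Lemma 2.** *The death times in the race have the same joint law as the times $T_a$ in (3).*

**Proof.** When $N$ elements are alive, their levels are $0,\dots,N-1$. The total rate is $(e^{\beta N}-1)/(e^\beta-1)$, which depends only on $N$. So the holding times are the terms of (3), and they are independent of the order of the deaths.

Give each dying element the last free position. The element at level $j$ then forms $N-1-j$ inversions with the survivors, and it is chosen with probability proportional to $e^{-\beta(N-1-j)}$. The product of these probabilities is the Mallows law. ◀

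Define
$$v_a(s)=1-(1-e^{-\beta a})e^{-s},\qquad \tau_a(s)=\int_0^s\frac{dt}{v_a(t)},\qquad y_a=-\beta K_a-\ln v_a,\qquad\rho_a=e^{y_a}.$$
Note that $v_a'=1-v_a$ and $y_a(0)=0$. Suppose element $a$ died at the deterministic *ideal rate* $1/v_a=e^{\beta K_a+y_a}$. It would then survive to time $s$ with probability
$$e^{-\tau_a(s)}=\frac{e^{-\beta a}}{e^s-1+e^{-\beta a}},$$
and its score would have exactly the law of $a+1+\xi/\beta$. Thus $y_a$ measures the error in the rate. We first show that it has order $\sqrt\beta$.

▶ **Lemma 3.** *In the race, $E[e^{|y_a(s)|/\sqrt\beta}]\le2e^2$ for all $a$ and $s$.*

**Proof.** The process $K_a$ decreases by one at rate $(e^{\beta K_a}-1)/(e^\beta-1)$. Fix $\lambda\ge1$ or $\lambda<0$. Let $f(s)=E[\rho_a(s)^\lambda]$ and $q=(e^{\lambda\beta}-1)/(e^\beta-1)$. By convexity $q\ge\lambda$, so
$$f'=\frac{qE[\rho_a^{\lambda-1}]-\lambda f}{v_a}-(q-\lambda)f\le\frac{qf^{1-1/\lambda}-\lambda f}{v_a}.$$
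The last step uses Jensen's inequality and the fact that $q$ has the sign of $\lambda$.

The right side is negative whenever $f>(q/\lambda)^\lambda$. Since $f(0)=1$, we get $f\le(q/\lambda)^\lambda$. The function $\ln((e^t-1)/t)$ is 1-Lipschitz, so $f\le e^{\lambda(\lambda-1)\beta}$. Now take $\lambda=\pm\beta^{-1/2}$. ◀

Let $P$ be the law of the race. Let $Q$ be the law of the race in which the elements of $S$ use their ideal rates and the others keep their rule. Under $Q$, the times $T_S=(T_a)_{a\in S}$ are independent and their scores have law $R_S$. The likelihood ratio $F=dP/dQ$ satisfies
$$\ln F=\sum_{a\in S}\Big(-y_a(T_a)+\int_0^{T_a}(1-e^{-y_a})\,d\tau_a\Big). \tag{4}$$
The next lemma is the main step. It exploits the drift of each $y_a$ towards zero.

▶ **Lemma 4.** *Let $\lambda\ne0$, $\mu=8|\lambda|$, and $A=\max(\mu,\mu^2)$. If $A\min(1,\beta|S|)\le1/128$, then $E_P[F^\lambda]\le e^{4A\beta|S|}$.*

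**Proof.** Let $\Phi(0)=0$, and let $\Phi'(y)$ be $Ay$ truncated to $[-\mu,\mu]$. Put $\gamma=4A\beta\le1/32$. Let $F_s$ be the likelihood ratio up to time $s$, and let
$$W_s=F_s^\lambda\exp\Big(\sum_{a\in S\text{ alive}}\big(\Phi(y_a(s))+\gamma\big)\Big).$$
Then $W_0=e^{\gamma|S|}$ and $W_\infty=F^\lambda$, and $W$ is bounded on bounded time intervals. By Fatou's lemma, it suffices to show that $W$ has nonpositive drift.

Index the living elements by their level $j$, and let $\sum^*$ range over those in $S$. For these elements put
$$\delta_j=\Phi(y_j+\beta)-\Phi(y_j),\qquad o_j=-\lambda y_j-\Phi(y_j)-\gamma,\qquad \Gamma_j=\Phi'(y_j)(e^{y_j}-1)\ge0.$$
For the others put $\delta_j=o_j=0$. Let $x_j=\sum_{l>j}\delta_l$. A death at level $j$ multiplies $W$ by $e^{o_j+x_j}$. Between deaths, $y_j'=1-e^{\beta j+y_j}$. Hence the drift of $W$, divided by $W$, is
$$\sum_je^{\beta j}(e^{o_j+x_j}-1)+\sum\nolimits^*\Big(\lambda e^{\beta j}(e^{y_j}-1)-\Phi'(y_j)(e^{\beta j+y_j}-1)\Big). \tag{5}$$
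We split the first sum using
$$e^{o+x}-1\le\tfrac12(e^{2o}-1)+\tfrac12(e^{2x}-1)\le\tfrac12(e^{2o}-1)+x+(e^{|x|}-1)^2.$$

*The linear terms.* Since $\Phi'$ is $A$-Lipschitz and bounded by $A$, we have $|\delta_j/(e^\beta-1)-\Phi'(y_j)|\le A\beta$. Therefore
$$\sum_je^{\beta j}x_j=\sum\nolimits^*\delta_j\frac{e^{\beta j}-1}{e^\beta-1}\le\sum\nolimits^*\Big(\Phi'(y_j)(e^{\beta j}-1)+A\beta e^{\beta j}\Big).$$
Together with the last term of (5), these contribute at most $\sum^*e^{\beta j}(A\beta-\Gamma_j)$.

*The quadratic terms.* Let $u_j=|\delta_j|/\beta\le\mu$ and $H=16\min(1,\beta|S|)$. We claim that
$$\sum_je^{\beta j}(e^{|x_j|}-1)^2\le H\sum\nolimits^*e^{\beta j}u_j^2. \tag{6}$$
If $\beta|S|<1$, then $|x_j|\le1$, so $(e^{|x_j|}-1)^2\le4\beta^2|S|\sum_{l>j}u_l^2$. Now (6) follows from $\sum_{j<l}e^{\beta j}\le e^{\beta l}/\beta$.

If $\beta|S|\ge1$, then $\mu\le1/4$. Telescoping gives $e^{|x_j|}-1\le\sum_{l>j}\beta u_le^{\mu\beta(l-j)}$, and so
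$$e^{\beta j/2}(e^{|x_j|}-1)\le\sum_{l>j}\beta e^{-\beta(l-j)/4}\cdot e^{\beta l/2}u_l.$$
This is a convolution with a kernel of total mass at most 4, and Young's inequality gives (6).

For an element of $S$ we have $u_j\le|\Phi'(y_j)|+A\beta$. Also $|\Phi'(y)|\le A\min(|y|,1)\le2A|e^y-1|$. Since $HA\le1/8$, these give $Hu_j^2\le\Gamma_j/2+A\beta$.

*Combining the terms.* We have bounded (5) by
$$\sum\nolimits^*e^{\beta j}\Big(\tfrac12(e^{2o_j}-1)+\lambda(e^{y_j}-1)-\tfrac12\Gamma_j+\tfrac12\gamma\Big).$$
We check that each summand is nonpositive, dropping the index $j$.

If $|y|>\mu/A$, then $\Phi(y)\ge\mu|y|/2$. So $o\le-\gamma$ and $\frac12(e^{2o}-1)\le-\gamma/2$. Moreover $\lambda(e^y-1)\le\Gamma/8$, which settles this case.

If $|y|\le\mu/A$, then $|y|\le1$ and $|\lambda y|\le1/8$. Using $o\le-\lambda y-\gamma$ and $g(t)\le t^2$ for $t\le1$, we get
$$\tfrac12(e^{2o}-1)+\lambda(e^y-1)\le(4\lambda^2+|\lambda|)y^2-\gamma+4\gamma^2\le\tfrac3{16}Ay^2-\tfrac12\gamma.$$
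In this case $\Gamma\ge Ay^2/2$, and the proof is complete. ◀

When $\beta|S|$ is small, most of $\ln F$ is caused by the elements outside $S$. Averaging them out squares the bound.

▶ **Lemma 5.** *For every $p\ge2$ there are $c_p,C_p>0$ such that, if $\beta|S|\le c_p$, the race scores satisfy $D_p(P_S\|R_S)\le C_p\beta^2|S|^2$.*

**Proof.** We may assume $p\ge4$. Let $\delta=\beta|S|$ and $X=\ln F$. All norms are taken under $Q$, and a bar denotes $E_Q[\,\cdot\mid T_S]$. Thus $\bar F=dP_S/dR_S$.

By Lemma 4, $E_P[F^\lambda]\le2$ for $|\lambda|\le2^{-7}\delta^{-1/2}$. Since $E_Q[F^\lambda]=E_P[F^{\lambda-1}]$, for small enough $\delta$ we get
$$\|F-1\|_p=O(\sqrt\delta),\qquad\|g(X)\|_2=O(\delta). \tag{7}$$
Lemma 3, the bound $E_P[F^{-2}]\le2$, and Cauchy–Schwarz give $E_Q[e^{|y_a(s)|/(2\sqrt\beta)}]=O(1)$. Hence, uniformly in $a$ and $s$,
$$\|e^{|y_a(s)|}-1\|_8=O(\sqrt\beta),\qquad\|g(\pm y_a(s))\|_2=O(\beta). \tag{8}$$

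For $j\in S$, let $M_j(s)=[T_j\le s]-\tau_j(\min(s,T_j))$. Under $Q$ these are orthogonal martingales, with predictable variation $[T_j>s]\,d\tau_j$. The path $y_a$ is independent of $(T_j)_{j\in S,\,j\ge a}$. Moreover, $\bar y_a(s)$ and $\bar\rho_a(s)$ depend only on the deaths in $S$ up to time $s$.

We first show that $\|\bar y_a(t)\|_2=O(\beta\sqrt{|S|})$. The process $V_a=e^{-\beta K_a}=v_a\rho_a$ is multiplied by $e^\beta$ at each death below $a$. Let $j$ range over the elements of $S$ below $a$. Given $T_S$, the other elements below $a$ die at total rate
$$\frac{1/V_a-1}{e^\beta-1}-\sum_j\frac{[T_j>s]}{V_j}.$$
Therefore
$$d\bar V_a=(1-\bar V_a)\,ds+(e^\beta-1)\sum_j\Big(\bar V_a(s-)\,dM_j+[T_j>s]\,\overline{V_a(1-1/\rho_j)}\,d\tau_j\Big).$$
Subtract $dv_a=(1-v_a)\,ds$ and integrate. With $w(s)=e^{s-t}v_a(s)/v_a(t)\in[0,1]$, we obtain
$$\bar\rho_a(t)-1=(e^\beta-1)\sum_j\int_0^tw(s)\Big(\bar\rho_a(s-)\,dM_j+[T_j>s]\,\overline{\rho_a(1-1/\rho_j)}\,d\tau_j\Big).$$
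The sum of the martingale integrals has second moment at most $\sum_j\int\|\rho_a\|_4^2e^{-\tau_j/2}d\tau_j=O(|S|)$. By (8) and Hölder's inequality, each remaining integral has $L^2$ norm at most $\int O(\sqrt\beta)e^{-\tau_j/4}d\tau_j=O(\sqrt\beta)$. So
$$\|\bar\rho_a(t)-1\|_2=O\big(\beta\sqrt{|S|}+\beta^{3/2}|S|\big)=O\big(\beta\sqrt{|S|}\big).$$
Since $y_a=\rho_a-1-g(y_a)$, the same bound holds for $\bar y_a(t)$.

Next, (4) gives
$$\bar X=-\sum_{a\in S}\int\bar y_a(s-)\,dM_a-\sum_{a\in S}\int[T_a>s]\,\overline{g(-y_a)}\,d\tau_a. \tag{9}$$
By orthogonality, the first sum has $L^2$ norm at most $\sqrt{|S|}\sup_{a,s}\|\bar y_a(s)\|_2=O(\delta)$. By (8), the second also has norm $O(\delta)$. Since $\bar F-1=\bar X+\overline{g(X)}$, (7) gives $\|\bar F-1\|_2=O(\delta)$.

Finally, $t^p\le1+p(t-1)+C_p\big((t-1)^2+|t-1|^p\big)$ for $t\ge0$. Using (7) once more, $E_Q[\bar F^p]\le1+O(\delta^2+\delta^{p/2})$. ◀

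For parameters bounded away from zero, a cruder construction suffices. The *jittered score* of $i$ is $\pi(i)$ plus an independent uniform variable on $(-\frac12,\frac12)$. From now on, $\eta=2^{-10}$.

▶ **Lemma 6.** *For every $\beta_0>0$ there is $C$ such that, for $\beta\ge\beta_0$, the jittered scores satisfy $D_{1+\eta}(P_S\|R_S)\le C\beta|S|$. If $|S|=1$, then $D_p(P_S\|R_S)\le C\beta$ for all $p$.*

**Proof.** The density of $P_S$ is at most 1, and $\varphi(y)\ge e^{-|y|}/4$. In the notation of (F1),
$$\frac{dP_S}{dR_S}\le\prod_{a\in S}\frac4\beta\, e^{\beta(d_a+d_a'+1/2)}.$$
By Cauchy–Schwarz and (F1), $E[\exp(\eta\beta\sum_{a\in S}(d_a+d'_a))]\le(1-e^{-\beta/2})^{-|S|}$. This proves the first claim.

By (F1), a single element has signed displacement $t$ with probability at most $e^{-\beta|t|}$. Its likelihood ratio is therefore at most $4e^{\beta/2}/\beta$. ◀

▶ **Theorem 7** (Logistic approximation). *Use race scores if $\beta\le1$ and jittered scores otherwise. There is an absolute constant $C$ such that for all $n$, $\sigma$, $\beta>0$, and $S$,*
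$$D_{1+\eta}(P_S\|R_S)\le C\min(\beta|S|,\beta^2|S|^2).$$
*The same bound holds between the orders that $\mathcal M(\sigma,\beta)$ and $\mathcal L(\sigma,\beta)$ induce on $S$.*

**Proof.** For $\beta\le1$, Lemma 4 with $\lambda=\eta$ gives the bound $32\beta|S|$, and Lemma 5 gives the quadratic bound when $\beta|S|\le c_2$. For $\beta>1$, apply Lemma 6. Sorting does not increase the divergence. ◀

## 4 The Limits of Independent Scores

An *independent-score model* sorts independent scores that have arbitrary, element-dependent laws and are almost surely distinct. In such a model, the orders on any two disjoint sets are independent. We show that the Mallows model violates this property by enough to match Theorem 7.

▶ **Theorem 8.** *There is $c>0$ such that for $n\ge8$ and $\beta\le c$, every independent-score model $\mathcal R$ satisfies $D_{1/2}(\mathcal M(\sigma,\beta)\|\mathcal R)\ge c\min(\beta n,\beta^2n^2)$.*

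**Proof.** Let $\sigma=\mathrm{id}$. First suppose that $n=4h$, where $h\ge2$ and $\beta h\le c_0$ for a small constant $c_0$. Split the elements into consecutive blocks $I_1,\dots,I_4$ of size $h$. Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Put $s_{ij}=\operatorname{sign}(U_i-U_j)$ and $\kappa=\sum_{i<j}(1+s_{ij})/2$. After tilting the law of $U$ by $e^{-\beta\kappa}$, its order is a Mallows permutation. Define
$$Y=\frac1h\sum_{i\in I_1,\,j\in I_3}s_{ij},\qquad Y'=\frac1{h(h-1)}\sum_{k\in I_2}\ \sum_{l\ne l'\in I_4}\Big(s_{kl}s_{kl'}-\frac13\Big).$$

Before tilting, $Y$ and $Y'$ are independent and centered. We have $E[Y\mid U_i]=\pm U_i$, with sign $+$ on $I_1$ and $-$ on $I_3$. Similarly $E[Y'\mid U_k]=\pm(U_k^2-\frac13)$, with sign $+$ on $I_2$ and $-$ on $I_4$. Only pairs with one element $i\in I_1\cup I_3$ and one element $k\in I_2\cup I_4$ contribute to $E[YY'\kappa]$. Since $E[U_i(U_k^2-\frac13)s_{ik}]=-2/45$, summing over the four pairs of blocks gives
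$$E[YY'\kappa]=-2h^2/45.$$

Each of $Y$, $Y'$, and $\kappa/h$ can be written as a sum over $n^3$ triples of functions of $(U_i,U_j,U_k)$, each of size $O(h^{-2})$. A triple meets at most $9n^2$ triples. By Theorem 1 and polarization, all joint cumulants of order $r$ of these three variables are at most $C^rr!\,h$ in absolute value.

A cumulant of the tilted law is real analytic in $\beta$. Its $r$th Taylor coefficient is obtained by appending $r$ copies of $-\kappa$ and dividing by $r!$. For $\beta h\le c_0$ these series converge. So after tilting, all cumulants of $Y,Y'$ of order at most four are $O(h)$, and
$$\operatorname{Cov}(Y,Y')=2\beta h^2/45+O(\beta^2h^3)\ge\beta h^2/45.$$

Let $\nu$ be the joint law of the Mallows orders on $I_1\cup I_3$ and $I_2\cup I_4$, and let $\nu'$ be the product of its two marginals. The variable $(Y-E_\nu Y)(Y'-E_\nu Y')$ has second moment $O(h^2)$ under both laws, and its two means differ by at least $\beta h^2/45$. Cauchy–Schwarz gives $\|\sqrt\nu-\sqrt{\nu'}\|_2=\Omega(\beta h)$.

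The corresponding law $\nu''$ under $\mathcal R$ is a product. Comparing one marginal at a time shows $\|\sqrt{\nu'}-\sqrt{\nu''}\|_2\le2\|\sqrt\nu-\sqrt{\nu''}\|_2$. By the triangle inequality, $\|\sqrt\nu-\sqrt{\nu''}\|_2=\Omega(\beta h)$, and so $D_{1/2}(\nu\|\nu'')=\Omega(\beta^2h^2)$.

For general $n$, take $h=\min(\lfloor n/4\rfloor,\lfloor c_0/\beta\rfloor)$ and $\lfloor n/(4h)\rfloor$ disjoint intervals of length $4h$. Their orders are independent under $\mathcal R$, and also under $\mathcal M$ by (F2). Additivity gives the bound $\Omega(\beta^2hn)$. ◀

The two theorems apply to whole data sets, including mixtures and partial rankings.

▶ **Corollary 9.** *Suppose independent users $u=1,\dots,m$ have hidden permutations $\sigma_u$ and parameters $\beta_u$, and report their orders on fixed sets $S_u$. Let $\mathbf M$ and $\mathbf L$ be the laws of the reports under the Mallows and logistic models.*

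1. *$d_{TV}(\mathbf M,\mathbf L)\le C\big(\sum_u\beta_u^2|S_u|^2\big)^{1/2}$.*
2. *Suppose the rankings are complete and all $\beta_u$ are below the constant of Theorem 8. Then $d_{TV}(\mathbf M,\mathbf L)\to0$ if and only if $nb\to0$. If $nb=O(1)$, the laws are mutually contiguous: an event has probability $o(1)$ under one exactly when it does under the other. If $nb\to\infty$, then $d_{TV}(\mathbf M,\mathbf L)\to1$.*

**Proof.** The first part follows from Theorem 7 and Pinsker's inequality. The lower bounds in the second part follow from Theorem 8, since $\sum_u\omega(\beta_un)\ge\omega(nb)$.

For contiguity, it suffices to bound $D_1$ by $O(n^2b^2)$ in both directions. Theorem 7 gives one direction. For the other, fix a user, note that $\beta^2n\le1$ for large $n$, and let $S$ contain all the elements. Under $Q$, the level $K_a(s)$ is a sum of independent indicators with means $e^{-\tau_j(s)}$. Treating $j$ as a real variable, $-\ln v_a=\beta\int_0^ae^{-\tau_j}dj$, and the integrand is monotone in $j$. Hence $|E_Q[y_a]|\le\beta$, and Hoeffding's lemma gives $E_Q[g(-y_a)]=O(\beta^2n)$. By (9), $D_1(Q\|P)=-E_Q[\ln F]=O(\beta^2n^2)$. ◀

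For example, let $\beta_u=\Theta(1/n)$ and let each user rank $s=o(n)$ elements. Telling the two models apart then takes $\Omega(n^2/s^2)$ users, by which time an average element has been ranked $\Omega(n/s)$ times.

## 5 Reconstruction with Small Maximum Displacement

The scores suggest the following *scalar problem*: estimate $\theta\in\mathbb R$ from $Z_u=\theta+\xi_u/\beta_u$, $u=1,\dots,m$. Let
$$\Psi(k)=\sum_u\ln\frac{\sinh(\beta_uk)}{\beta_uk},$$
so that (1) reads $\Psi(k^\star)=\ln n$. The function $\Psi$ is convex, $\Psi(0)=0$, and $\Psi(k)=\Theta(\sum_u\omega(\beta_uk))$. In particular, if $k^\star\to\infty$, then
$$\sum_u\omega(\beta_u)=O\Big(\frac{\ln n}{k^\star}\Big)=o(\ln n). \tag{10}$$

Let
$$h_a(y)=\ln\frac{\varphi(y-a)}{\varphi(y+a)}=\int_{y-a}^{y+a}\tanh(t/2)\,dt.$$
For $a>0$, this function is odd and strictly increasing in $y$. Following Huber [12], given $k>0$, let $\hat\theta$ be the unique root of
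$$\sum_uh_{\beta_uk}\big(\beta_u(Z_u-\hat\theta)\big)=0. \tag{11}$$

▶ **Lemma 10.** *In the scalar problem, $\Pr[|\hat\theta-\theta|>t]\le2e^{-(t/k)\Psi(t)}$ for $0<t\le k$.*

**Proof.** We have $\hat\theta-\theta>t$ exactly when $\sum_uh_{\beta_uk}(\xi_u-\beta_ut)>0$. Fix $u$, and put $a=\beta_uk$, $x=\beta_ut$, and $r=t/k$. Let
$$G(y)=\sqrt{\varphi(y-x)\varphi(y+x)}=\frac1{2(\cosh y+\cosh x)}.$$
Then $\int G=x/\sinh x$ and $\int G\cosh(h_x/2)=1$.

For $y>0$, the derivative $\partial_ah_a(y)=2\sinh y/(\cosh y+\cosh a)$ is positive and decreasing in $a$. Hence $rh_x\le rh_a\le h_x$ for $y>0$. Using oddness and then Hölder's inequality,
$$E\big[e^{rh_a(\xi-x)/2}\big]=\int G\cosh\frac{rh_a-h_x}2\le\int G\Big(\cosh\frac{h_x}2\Big)^{1-r}\le\Big(\frac x{\sinh x}\Big)^r.$$
Multiply over $u$ and apply Markov's inequality. The other tail is symmetric. ◀

▶ **Theorem 11** (Sharp reconstruction). *Fix $\epsilon\in(0,1)$. Suppose the parameters are known and $k^\star\to\infty$. There is an algorithm using $O(nm\log n)$ operations that, for every $\sigma$, outputs a permutation $\hat\sigma$ with $\max_i|\hat\sigma(i)-\sigma(i)|\le(1+4\epsilon)k^\star$ with probability $1-o(1)$.*

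**Proof.** Let $k=(1+\epsilon)k^\star$, and choose $p\ge2$ with $(1+\epsilon)(1-1/p)>1$. Compute race scores for the users with $\beta_u\le\min(c_p,1)$, and jittered scores for the rest. Apply (11) to the $m$ scores of each element $i$ to get $\hat\theta_i$. Output the permutation that sorts these values.

By Lemmas 5 and 6 and (10), the scores of one element are within $D_p=o(\ln n)$ of the scalar problem with $\theta=\sigma(i)$. By convexity, $\Psi(k)\ge(1+\epsilon)\ln n$. Lemma 10 and (2) then give $\Pr[|\hat\theta_i-\sigma(i)|>k]=o(1/n)$. So with high probability all errors are at most $k$.

It remains to show that sorting adds little. Call $j$ *bad* if $|\hat\theta_j-\sigma(j)|>\epsilon k^\star$. Fix $i$, and let $S$ consist of the elements $j$ with $|\sigma(j)-\sigma(i)|\le2k$. Under independent logistic scores, Lemma 10 shows that each element is bad with probability $n^{-\Omega(1)}$. Hence $S$ contains at least $\epsilon k^\star$ bad elements with probability at most $2^{|S|}n^{-\Omega(k^\star)}=n^{-\Omega(k^\star)}$.

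By Theorem 7 and Lemma 6, the actual scores on $S$ are within $D_{1+\eta}=O(\sum_u\omega(\beta_uk^\star))=O(\ln n)$ of the independent ones. By (2), the event still has probability $o(1/n)$. So with high probability it occurs for no $i$.

Now suppose $\hat\theta_j\le\hat\theta_i$. Then $\hat\theta_j\le\sigma(i)+k$. So either $\sigma(j)\le\sigma(i)+k+\epsilon k^\star$, or $j$ is a bad element of $S$. Therefore $\hat\sigma(i)\le\sigma(i)+k+2\epsilon k^\star$. The lower bound on $\hat\sigma(i)$ is symmetric.

It suffices to compute each root, truncated to $[1,n]$, to within 1. Bisection does this in $O(m\log n)$ operations per element, and changes the bound by $O(1)$. ◀

The constant in front of $k^\star$ cannot be lowered.

▶ **Theorem 12.** *Fix $\epsilon\in(0,1)$. Suppose $k^\star\to\infty$ and $k^\star\le n/2$, and let $\sigma$ be uniform. Then every algorithm achieves $\max_i|\hat\sigma(i)-\sigma(i)|\le(1-\epsilon)k^\star$ with probability $o(1)$.*

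**Proof.** Put $k=(1-\epsilon)k^\star$, $\ell=\lfloor(2-\epsilon)k^\star\rfloor$, and $q=\lfloor\epsilon k^\star/2\rfloor$. For each offset $t\in\{0,\dots,q-1\}$, consider the blocks of positions $(t+j\ell,t+(j+1)\ell]$, $j\ge0$, that fit inside $[1,n]$. A *move* takes the element in one of the first $q$ positions of a block to the end of that block. Each offset has $\Omega(n)$ moves. For large $n$, each move has length $d$ with $2k+1<d<\ell$. For a move, let $\Lambda$ be the likelihood of the moved permutation divided by the likelihood of $\sigma$.

*A counting bound.* We may assume that the algorithm is deterministic. Fix the samples, and suppose $\sigma$ is within $k$ of $\hat\sigma$ in every coordinate. After a move, the moved element is the only one at distance more than $k+1$ from its position in $\hat\sigma$. So the resulting permutation identifies this element and its block, and it arises from at most $q$ pairs of such a $\sigma$ and a move. Summing likelihoods gives
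$$E\Big[[\text{success}]\sum_{\text{moves}}\Lambda\Big]\le q. \tag{12}$$

*A single move.* For a move of length $d$, let $N_u$ count the elements that it passes and that precede the moved element in $\pi_u$. Then $\ln\Lambda=\sum_uY_u$, where $Y_u=\beta_u(2N_u-d)$. By (F1) and (F2), $\Pr[N_u=j]\propto e^{-\beta_uj}$ on $\{0,\dots,d\}$. Let $E'$ denote expectation when the $N_u$ are instead uniform. Then
$$E[\min(1,\Lambda)]=\prod_u\frac{(d+1)\sinh(\beta_u/2)}{\sinh((d+1)\beta_u/2)}\cdot E'\big[e^{-|\sum_uY_u|/2}\big].$$
The product is at least $e^{-\Psi(\ell/2)}\ge n^{-1+\epsilon/2}$.

To bound the last factor, let $w=\sqrt{\ln n}$ and condition on $|Y_u|\le w+\beta_u$ for all $u$. This constrains only the users with $\beta_ud>w$. For each of them it holds with probability at least $w/(2\beta_ud)\ge e^{-2\beta_ud/w}$. Since $\sum_u\omega(\beta_ud)=O(\ln n)$, the condition has probability $n^{-o(1)}$. Under it, the $Y_u$ are independent and symmetric, and by (10) their total variance is at most
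$$2w\sum_u\omega(\beta_ud)+2\sum_u\beta_u^2=o(\ln^2n).$$
Jensen's inequality now shows that the last factor is $n^{-o(1)}$.

*All moves.* For a fixed offset, the variables $\Lambda$ are independent, again by (F1) and (F2). The sum of $\min(1,\Lambda)$ over these moves has mean at least $n^{\epsilon/2-o(1)}$ and variance at most its mean. So it exceeds $n^{\epsilon/4}$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of the $q$ offsets. Then (12) bounds the success probability by $2n^{-\epsilon/4}+o(1)$. ◀

## 6 Reconstruction with Small Average Displacement

Fix $p\ge1$. Let $r_p$ be the least value of $E|\hat\theta-\theta|^p$ over translation-equivariant estimators in the scalar problem. We first collect some of its properties.

The error of the linear estimator $\tilde\theta=\sum_u\beta_u^2Z_u/b^2$ has $L^r$ norm $O(1/b)$ for every fixed $r$. The optimum is attained by Pitman's estimator [17], $\hat\theta=\tilde\theta-t$, where $t$ minimizes the conditional expectation of $|\tilde\theta-\theta-t|^p$ given the differences $Z_u-Z_1$. Randomization does not improve on it. Since $|t|$ is at most twice the conditional $L^p$ norm of $\tilde\theta-\theta$, the error of $\hat\theta$ also has $L^r$ norm $O(1/b)$ for every fixed $r$. This error is symmetric. Finally, $r_p=\Theta(b^{-p})$, because the laws for $\theta=0$ and $\theta=2/b$ have Hellinger affinity $e^{-\Psi(1/b)}\ge e^{-1/6}$.

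▶ **Theorem 13.** *Fix $p\ge1$. Suppose the parameters are known, $b\to0$, and $nb\to\infty$. Then*
$$\min_{\hat\sigma}\max_\sigma E\Big[\frac1n\sum_i|\hat\sigma(i)-\sigma(i)|^p\Big]=(1+o(1))\,r_p.$$
*This value is attained by applying Pitman's estimator to the race scores of each element and sorting the results.*

**Proof.** In both directions we fix a large constant $L$, let $n\to\infty$, and then let $L\to\infty$.

*Upper bound.* By Lemma 5, the scores of one element are within $D_2=O(b^2)$ of the scalar problem. By Cauchy–Schwarz, $E|\hat\theta_i-\sigma(i)|^p=(1+o(1))r_p$, and each fixed $L^r$ norm of this error is $O(1/b)$.

To bound the effect of sorting, we use the identity
$$\sum_i|\hat\sigma(i)-\hat\theta_i|=\int\Big|\sum_i\big([\hat\theta_i\le t]-[\sigma(i)\le t]\big)\Big|\,dt.$$
The terms with $|\sigma(i)-t|>L/b$ contribute $O(n/(Lb))$ in expectation. For the other terms, the range $t\notin[1+L/b,\,n-L/b]$ contributes $O(L^2/b^2)=o(n/b)$.

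Fix any remaining $t$, and consider the sum over $|\sigma(i)-t|\le L/b$. Under independent logistic scores, it has mean $O(1)$, by the symmetry of the error, and variance $O(L/b)$. It is therefore $o(1/b)$ in probability. By Theorem 7, the actual scores of these elements are within $D_{1+\eta}=O(L^2)$ of the independent ones. By (2), the same conclusion holds for them, uniformly in $t$. The sum is bounded by $O(L/b)$, so its expected absolute value is $o(1/b)$.

Thus, for a uniformly random $i$, the difference $\hat\sigma(i)-\hat\theta_i$ has $L^1$ norm $o(1/b)$. Sorting minimizes convex matching costs, so its $L^{2p}$ norm is at most that of $\sigma(i)-\hat\theta_i$, which is $O(1/b)$. By interpolation its $L^p$ norm is $o(1/b)$, and the upper bound follows.

*Lower bound.* Let $\sigma$ be uniform and $\ell=\lceil L/b\rceil$. Split all but $o(n)$ of the positions into intervals of length $\ell$. Fix one interval and translate it to $\{1,\dots,\ell\}$. Give the algorithm the race scores, the set $B$ of elements in the interval, and the hidden positions of all other elements.

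The density of a user's scores is $e^{-\beta_u\kappa(\pi_u,\sigma)}$ times a function of the sorted scores. So it depends on the hidden order within $B$ only through the scores of $B$. We may therefore regard $\hat\sigma$ as a randomized function of these scores, which we denote by $z=(z_i)_{i\in B}$ with $z_i\in\mathbb R^m$.

Generate the hidden order within $B$ by sorting independent uniform variables $x_i\in[0,\ell]$. Then $x_i-\sigma(i)$ has $L^r$ norm $O(\sqrt\ell)$ for every fixed $r$. Let $P_\sigma$ be the conditional law of $z$. Let $R_\sigma$ and $R_x$ be the laws of independent logistic scores centered at $\sigma$ and at $x$. The variational formula for $D_1$ gives
$$D_1(P_\sigma\|R_x)\le2D_1(P_\sigma\|R_\sigma)+D_2(R_\sigma\|R_x).$$
Two standard logistic laws shifted by $t$ have $D_2=\ln\frac{1+2\cosh t}3\le t^2/3$. With Theorem 7, the right side has expectation $O(b^2\ell^2)=O(L^2)$.

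So the law of $(x,z)$ is within $D_1=O(L^2)$ of $\ell$ independent copies of the scalar problem with a uniform prior on $[0,\ell]$. Apply the chain rule, superadditivity of $D_1$ against a product law, and exchangeability. For each $i$, two quantities are then $O(L^2/\ell)=o(1)$:

- the divergence of the law of $z_i$ from its scalar counterpart;
- the expected divergence of the law of $x_i$ given $z$ from the scalar posterior given $z_i$.

Truncating $\hat\sigma(i)$ to $[0,\ell]$ can only reduce its error, and makes the loss at most $\ell^p$. By Pinsker's inequality, $E|\hat\sigma(i)-\sigma(i)|^p\ge r_{p,\ell}-o(b^{-p})$, where $r_{p,\ell}$ is the scalar Bayes risk for this prior.

It remains to compare $r_{p,\ell}$ with $r_p$. Tile $\mathbb R$ by intervals of length $\ell$, with a uniformly random offset. If $\tilde\theta$ is within $\sqrt L/b$ of an endpoint, output $\tilde\theta$. Otherwise apply the Bayes rule of the interval containing $\tilde\theta$. This is a randomized equivariant estimator.

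The first case has probability at most $2/\sqrt L$, independently of the noise, so it contributes $O(L^{-1/2}b^{-p})$ to the risk. In the second case, the outcomes where $\theta$ lies in the chosen interval contribute at most $r_{p,\ell}$. On the other outcomes, $|\tilde\theta-\theta|>\sqrt L/b$ and the error is at most $\ell+|\tilde\theta-\theta|$. By the moment bound of order $2p+1$, they contribute $O(L^{-1/2}b^{-p})$. Hence $r_p\le r_{p,\ell}+O(L^{-1/2}b^{-p})$, which completes the proof. ◀

We close with some explicit cases. The logistic law has Fisher information $1/3$ and variance $\pi^2/3$. The Cramér–Rao bound and the linear estimator therefore give
$$\frac3{\|\vec\beta\|_2^2}\le r_2\le\frac{\pi^2/3}{\|\vec\beta\|_2^2}.$$
In the range of Theorem 13, the Euclidean norm of the parameters thus determines the optimal mean squared displacement asymptotically to within ten percent. The case $p=1$, with the Diaconis–Graham inequality [8], shows that the optimal expected Kendall distance in that range is $\Theta(n/\|\vec\beta\|_2)$.

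The maximum displacement depends on more than the norm. For $m$ users with a common parameter $\beta$, equation (1) gives $k^\star\sim\beta^{-1}\sqrt{6(\ln n)/m}$ when $m\gg\ln n$, and $k^\star\sim(\ln n)/(\beta m)$ when $m\ll\ln n$.
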